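# Lower bounds and near-minimax estimation for spatial dynamic panel data models with nonparametric spatial weights and many neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the regression coefficients in the spatial dynamic panel data model of Gupta, Qu and Zhang (2026) can be estimated. Each of $n$ units has up to $h$ neighbors, the weights are $1/h$ times unknown $\varsigma$-Hölder functions of distance, and $T$ grows at least polynomially in $n$. For spatial autoregressive and matrix exponential specifications, we prove a lower bound under worst-case distances. It holds even with Gaussian errors and a randomly assigned regressor, and it rules out uniform $\sqrt{nT}$-consistency whenever $T\ll h\ll (nT)^{1/2-2\varsigma}$. The bound is a maximum over the lengths of feedback loops, and every length is decisive in some regime. We attain it up to a logarithmic factor, assuming one randomly assigned regressor with a coefficient bounded away from zero, weak spatial interaction, moderate persistence, no isolated distances, and time effects of order $h^{-1/2}$. In this class, with $T=n^a$ and $0<a<1$, the smoothness threshold for $\sqrt{nT}$-consistency at every $h$ is $(1-a)/(4+4a)$.

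*JEL classification: C13, C14, C23*

*Keywords: Spatial dynamic panel data models, Nonparametric spatial weights, Minimax lower bounds, Feedback loops, Higher-order bias correction*

## 1. Introduction

This paper asks how little one can know about the weights of a spatial dynamic panel data (SDPD) model and still estimate its coefficients at the parametric rate. Classical SDPD theory takes the weights as given (Yu et al., 2008; Lee and Yu, 2014). Building on Pinkse et al. (2002) and Sun (2016), Gupta, Qu and Zhang (2026), henceforth GQZ, let three sets of weights be unknown functions of distance. They cover the spatial autoregressive (SAR) model and the matrix exponential spatial specification (MESS). For a sieve of dimension $\ell$ with error $\ell^{-\varsigma}$, their Theorem 4.1 gives $\sqrt{nT}$-asymptotic normality when $T\ell^3/n\to0$ and $\sqrt{nT}\,\ell^{3/2-\varsigma}\to0$. If $T=n^a$, this requires $a<1$ and $\varsigma>3/(1-a)$.

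How far such a result can be improved depends on the number of neighbors. GQZ's theory treats this number as bounded, while their simulations and application link between 10% and 50% of all pairs. We let each unit have up to $h$ neighbors, with weights of order $1/h$ as in Lee (2002), and allow any $h<n$.

Put $N=nT$, $\nu=n/h$, and

$$
\rho_N=\max_{j\ge2}\min\{\rho_{1j},\rho_{2j}\},\qquad
\rho_{1j}=\frac1h\big(\nu^{j+2}T^{2j}\big)^{-\frac{\varsigma}{4\varsigma+1}},\qquad
\rho_{2j}=\frac{1}{\sqrt N}\Big(\frac hT\Big)^{\frac{j-1}2}. \tag{1}
$$

Our main result is that, under worst-case distances, no estimator of the slope converges uniformly faster than $N^{-1/2}+\rho_N$. In particular, the parametric rate is lost when $T\ll h\ll N^{1/2-2\varsigma}$. This is possible even though the regressor is randomly assigned, because a shock to one unit returns to it through its neighbors. The slope equals the average direct effect with these feedback loops removed, and the index $j$ in (1) is the length of a loop.

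We also show that the bound is sharp up to a logarithmic factor. Our estimator allows dynamics, individual effects, all three spatial channels, and heteroskedasticity in both dimensions. It requires a randomly assigned regressor with a coefficient bounded away from zero, weak interaction, moderate persistence, no isolated distances, and time effects of order $h^{-1/2}$. Within this class, any $\varsigma>0$ gives the parametric rate when $h$ is bounded. For $T=n^a$ with $a<1$, the threshold that covers every $h$ is $\varsigma=(1-a)/(4+4a)$. Our assumptions and those of GQZ are not nested, and the lower bound does not contradict their theorem.

Several literatures are related. Hayes and Levin (2024) give lower bounds for peer effects on a known network of growing degree. For unknown networks, de Paula et al. (2025) study identification and Boot and Juodis (2026) study testing. The smoothness threshold $1/4$ for integral functionals is due to Bickel and Ritov (1988) and Birgé and Massart (1995). We take the idea of correcting a pilot estimator by truncated multilinear statistics from Kerkyacharian and Picard (1996) and Robins et al. (2008). Kong and Valiant (2017) estimate traces by sums over cycles, and Koltchinskii (2024) treats smooth trace functionals. Hiding a parity around a cycle goes back to Verbin and Yu (2011), and hard pairs with matched spectral moments are used in matrix sketching (see Yang, 2026).

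Our problem differs from this work in two respects. First, all orders of the functional matter. For smooth integral functionals the quadratic term sets the rate, whereas each $j\ge2$ is the unique maximizer in (1) for some range of $(T,h,\varsigma)$. Second, the smooth object is not observed directly. Reduced-form effects need not be functions of distance, so they cannot simply be smoothed. To our knowledge, (1) is the first minimax rate, up to logarithms, for the coefficients of this model with growing neighborhoods.

Section 2 specifies the model, Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. Definitions, the remaining assumptions and all proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm sp}$ for the spectral norm, and $\|\cdot\|_{\rm rc}$ for the larger of the row-sum and column-sum norms. Also $\overline{\rm tr}=n^{-1}{\rm tr}$. Positive constants $c,C$ may change between lines and depend only on the constants in the assumptions.

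## 2. Model specification

We use the model of GQZ with one regressor:

$$
B_1Y_t=(\gamma I_n+B_2)Y_{t-1}+X_t\beta+\mathbf c_n+\alpha_t\mathbf 1_n+U_t,\qquad B_3U_t=E_t,\qquad t=1,\dots,T. \tag{2}
$$

The operators are

$$
\text{SAR: } B_1=I_n-G_1,\ \ B_2=G_2,\ \ B_3=I_n-G_3;\qquad \text{MESS: } B_k=e^{G_k}.
$$

The distances $d_{ij}=d_{ji}\ge0$ are observed and nonrandom. A *link* is a pair $\{i,j\}$ with $i\ne j$ and $d_{ij}\le1$, and $d_{ij}$ is its length. The matrix $G_k$ has entries $g_k(d_{ij})/h$ on links and zeros elsewhere. The functions $g_k$ are unknown, and the parameter of interest is $\pi=(\gamma,\beta)'$.

In the MESS we replace $g_1$ by $-g_1$, which leaves our assumptions unchanged. Both specifications then satisfy

$$
B_1^{-1}=F(G_1),\qquad \gamma I_n+B_2=\varphi I_n+F_2(G_2).
$$

For the SAR, $F(x)=(1-x)^{-1}$, $F_2(x)=x$ and $\varphi=\gamma$. For the MESS, $F(x)=e^x$, $F_2(x)=e^x-1$ and $\varphi=\gamma+1$.

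Write $F=F(G_1)$, $F_2=F_2(G_2)$ and $A=F(\varphi I_n+F_2)$. The responses of $Y_t$ and $Y_{t+1}$ to $X_t$ are

$$
\Pi_1=\beta F,\qquad \Pi_2=A\Pi_1=\beta F(\varphi I_n+F_2)F.
$$

Let $\tau_k=\overline{\rm tr}\,\Pi_k$, $\tau=(\tau_1,\tau_2)$ and $\omega=\tau_2/\tau_1$.

**Remark 1.** For the SAR, the average direct effect is $\tau_1=\beta(1+\sum_{j\ge2}\overline{\rm tr}\,G_1^j)$, and $\overline{\rm tr}\,G_1^j$ is a sum over loops of length $j$. Under our assumptions $\tau_1$ is always estimable at rate $N^{-1/2}$ (Lemma C5). The difficulty lies in removing the loops, whose total is $O(1/h)$.

## 3. Estimation

### 3.1 Moment conditions

Let $\mathbb V$ be the space of pairs of symmetric matrices supported on links, so that $G=(G_1,G_2)\in\mathbb V$. For $M\in\mathbb V$, let $|M|_\infty$ be $h$ times its largest absolute entry. Let $\mathcal P$ symmetrize a matrix and set its entries outside the links to zero.

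Taking traces of $\Pi_1$ and $\Pi_2$ gives

$$
(\beta,\varphi)=\left(\frac{\tau_1}{\overline{\rm tr}F},\ \frac{\omega\,\overline{\rm tr}F-\overline{\rm tr}(FF_2F)}{\overline{\rm tr}F^2}\right)=:(\tau_1,\omega)+\frac1n\Psi_\tau(G). \tag{3}
$$

Let $\varphi_\tau(G)$ be the second coordinate of (3). The entries on links satisfy $\Phi_\tau(G)=\mathcal M_\tau\Pi$, where

$$
\Phi_\tau(G)=\frac{\big(\mathcal PF,\ \mathcal P[F\{\varphi_\tau(G)I_n+F_2\}F-2\omega F]\big)}{\overline{\rm tr}F},\qquad
\mathcal M_\tau\Pi=\frac{(\mathcal P\Pi_1,\ \mathcal P\Pi_2-2\omega\mathcal P\Pi_1)}{\tau_1}. \tag{4}
$$

Subtracting $2\omega F$ makes the derivative of $\Phi_\tau$ at zero equal to the identity.

Set

$$
l_0=\lceil\tfrac15\log_2T\rceil,\qquad L=\lceil\varsigma^{-1}\log_2\{1/(h\rho_N)\}\rceil,\qquad J=\lfloor L/l_0\rfloor .
$$

The integer $J$ is bounded; see (A2). Split the sample into consecutive stretches $b=0,\dots,J$ of length $\lfloor T/(J+1)\rfloor$. Let $\mathcal T_b$ contain every second period in the second half of stretch $b$, excluding the stretch's last period. Define

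$$
\hat\Pi^{(b)}_k=\frac1{|\mathcal T_b|}\sum_{t\in\mathcal T_b}(Y_{t+k-1}-Y_{t-1})X_t',\qquad k=1,2. \tag{5}
$$

### An initial estimator

Put $\hat\tau_k=\overline{\rm tr}\,\hat\Pi_k^{(0)}$ and $\hat\omega=\hat\tau_2/\hat\tau_1$. From now on, $\Phi,\Psi,\mathcal M$ without a subscript $\tau$ are evaluated at $\hat\tau$. Let $P_l$ average over distance bands of width $O(2^{-l})$, as defined in Appendix A. Let $\mathcal G\subset\mathbb V$ be the compact set allowed by Assumption 2 below. The initial estimator is a measurable choice of

$$
\tilde G\in\arg\min_{H\in\mathcal G}\big|P_{l_0}\{\Phi(H)-\mathcal M\hat\Pi^{(0)}\}\big|_\infty. \tag{6}
$$

### 3.2 Higher-order correction

Let $\tilde\Phi_q,\tilde\Psi_q$ be the symmetric $q$-linear Taylor coefficients of $\Phi,\Psi$ at $\tilde G$, and put $Q_q=-\tilde\Phi_1^{-1}\tilde\Phi_q$. The error $\Delta=G-\tilde G$ solves

$$
\Delta=R_0+\sum_{q\ge2}Q_q(\Delta,\dots,\Delta),\qquad R_0=\tilde\Phi_1^{-1}\{\Phi(G)-\Phi(\tilde G)\}. \tag{7}
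$$

Here $R_0$ can be estimated linearly but need not be smooth in distance, while $\Delta$ is smooth. We therefore solve (7) one resolution level at a time. For $R\in\mathbb V$, put $H_{l_0-1}=0$ and, for $l_0\le l\le L$,

$$
H_l=P_l\Big\{R+\sum_{q\ge2}\ \sum_{l_1+\dots+l_q\le l}Q_q(D_{l_1},\dots,D_{l_q})\Big\},\qquad D_l=H_l-H_{l-1}. \tag{8}
$$

All levels $l_i$ are at least $l_0$, so the recursion is explicit. Define

$$
\mathcal Q(R)=\tilde\Psi_1(H_L)+\sum_{q\ge2}\ \sum_{l_1+\dots+l_q\le L}\tilde\Psi_q(D_{l_1},\dots,D_{l_q}). \tag{9}
$$

Expanding (8) writes $\mathcal Q(R)$ as a sum of monomials $\Lambda(P_{k_1}R,\dots,P_{k_p}R)$, with known multilinear forms $\Lambda$ and $p\le J$.

**Algorithm 1: Estimation procedure**

- **Step 1.** Compute (5). Return zero unless $1/4\le|\hat\tau_1|\le3$ and $|\hat\omega|\le2$. Compute $\tilde G$ from (6).
- **Step 2.** For $b=1,\dots,J$, compute $\hat R_b=\tilde\Phi_1^{-1}\{\mathcal M\hat\Pi^{(b)}-\Phi(\tilde G)\}$. Form $\hat{\mathcal Q}$ by replacing each monomial of $\mathcal Q$ with $\Lambda(P_{k_1}\hat R_1,\dots,P_{k_p}\hat R_p)$.
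- **Step 3.** Set $(\hat\beta,\hat\varphi)=(\hat\tau_1,\hat\omega)+n^{-1}\{\Psi(\tilde G)+\hat{\mathcal Q}\}$. Set $\hat\gamma=\hat\varphi$ for the SAR and $\hat\gamma=\hat\varphi-1$ for the MESS.

## 4. Asymptotic properties

Fix $a_0>0$, $\varsigma\in(0,1]$, $\kappa\in(0,1/10]$ and $\bar C\ge3$. The two assumptions below determine the rate. Assumptions B1–B3, on distances, shocks and the remaining parameters, are in Appendix B.

**Assumption 1 (Sample size).** $n\to\infty$, $T\ge n^{a_0}$ and $1\le h<n$.

**Assumption 2 (Weight functions).** For $k=1,2,3$ and $d,d'\in[0,1]$, we have $|g_k(d)|\le\kappa$ and $|g_k(d)-g_k(d')|\le\bar C|d-d'|^\varsigma$.

An $\ell$-term sieve approximates such functions with error $O(\ell^{-\varsigma})$, so $\varsigma$ plays the same role as in GQZ.

### 4.1 The lower bound

**Theorem 4.1.** *Consider either the SAR or the MESS, under Assumption 1. There is $c>0$ such that, for all large $n$, some metric $(d_{ij})$ satisfying Assumption B1 has*

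$$
\inf_{\hat\beta}\ \sup\ \Pr\big\{|\hat\beta-\beta|\ge c\,(N^{-1/2}+\rho_N)\big\}\ge\frac14 .
$$

*The infimum is over all estimators, and the supremum is over models satisfying Assumptions 2, B2 and B3. The bound still holds if the supremum is restricted to standard normal regressors, homoskedastic normal errors, no fixed effects and $A=0$.*

The proof arranges each neighborhood as a ring of $j$ groups and multiplies the reduced-form effects by random signs. The two hypotheses differ in the product of the signs around the ring. This changes $\beta$ but leaves all shorter loops unchanged. The disturbance channel is chosen so that the covariance of the outcomes gives no shortcut around the ring.

### 4.2 Sharpness of the bound

**Theorem 4.2.** *There is an absolute constant $\kappa_0>0$ with the following property. For either specification, under Assumptions 1, 2 and B1–B3 with $\kappa\le\kappa_0$, Algorithm 1 satisfies*

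$$
\hat\pi-\pi=O_p\big(N^{-1/2}+\rho_N\log^CN\big),
$$

*uniformly over all distances and models allowed by these assumptions.*

Thus $N^{-1/2}+\rho_N$ is the minimax rate for $\pi$ over this class, up to a logarithmic factor on the second term.

**Theorem 4.3.** *Consider the class in Theorem 4.2.*

*(i) If $h/T\to\infty$ and $h/N^{1/2-2\varsigma}\to0$, no estimator of $\beta$ is uniformly $\sqrt N$-consistent.*

*(ii) There is $C$ such that $\hat\pi$ is uniformly $\sqrt N$-consistent whenever $h\le T/\log^CN$ or $h\ge N^{1/2-2\varsigma}\log^CN$.*

*(iii) Let $T\asymp n^a$ with $0<a<1$. Uniform $\sqrt N$-consistency is attainable for every sequence $h$ if $\varsigma>(1-a)/(4+4a)$. It is unattainable for some sequence $h$ if $\varsigma<(1-a)/(4+4a)$.*

*(iv) Let $T\asymp n^a$ and $h\asymp n^b$. For each $j\ge2$ there is a nonempty open set of $(a,b,\varsigma)$ on which $\sqrt N\rho_N\to\infty$ and $j$ is eventually the unique maximizer in (1).*

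Table 1 evaluates (1). The problem becomes harder as $h$ passes $T$, because long loops can then be hidden. It later becomes easier, because total feedback is only $O(1/h)$.

**Table 1.** Minimax rate $n^{-e+o(1)}$ for $T=n^{0.2}$, $h=n^b$ and $\varsigma=1/46$.

| $b$ | $\le0.20$ | $0.25$ | $0.30$ | $0.40$ | $0.50$ | $\ge0.55$ |
|---|---|---|---|---|---|---|
| Exponent $e$ | 0.600 | 0.450 | 0.438 | 0.484 | 0.556 | 0.600 |
| Decisive loop length | none | 7 | 5 | 3 | 2 | none |

## 5. Conclusion

Under worst-case distances, rough weights prevent $\sqrt{nT}$-estimation at intermediate neighborhood sizes, even with a randomly assigned regressor. For the class in Theorem 4.2 we have determined the loss up to logarithms. We have not obtained a limiting distribution, a separate lower bound for $\gamma$, or the rate for a given typical map. We also do not know whether (1) is attainable with strong interaction or with time effects of constant size when $h\to\infty$. The lower bound itself applies to any class containing ours.

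## Appendix A. Notations and Definitions

**Notation A1.** (i) Let $W_0$ have entries $1/h$ on links and zeros elsewhere, and put $W=(W_0,W_0)\in\mathbb V$. Then $\|W\|^2\le2n/h$. The space $\mathbb V$ has an orthonormal basis $\{\mathsf b_e\}$, indexed by a link and a channel, in which each element has two entries equal to $2^{-1/2}$.

(ii) For $l\ge1$, choose a maximal set of link lengths whose mutual gaps exceed $2^{1-l}$, and assign every link to a nearest one. This gives at most $2^l$ *bands*, each of width at most $2^{2-l}$. By Assumption B1, each band has at least

$$
n_l=\max\{1,\ nh2^{-l}/\log^2n\}
$$

links. The map $P_l$ averages within each band and channel. It is the orthogonal projection onto the span of the set $\mathcal B_l$ of normalized band indicators, whose entries are at most $n_l^{-1/2}$. By Assumption 2,

$$
|H-P_lH|_\infty\le4\bar C\,2^{-\varsigma l}\qquad\text{for }H\in\mathcal G. \tag{A1}
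$$

(iii) Since $\rho_{1j}$ decreases in $j$, we have $h\rho_N\le h\rho_{12}\le T^{-4\varsigma/5}$. Also $\rho_N\ge\min\{\rho_{12},\rho_{22}\}\ge1/N$. Hence, for large $n$,

$$
l_0\le L\le C\log N,\qquad J\le C,\qquad h\rho_N/2\le2^{-\varsigma L}\le h\rho_N. \tag{A2}
$$

**Definition A1 (Signed ring).** Fix $j\ge2$ and $s\in\{+1,-1\}$. Let $S_s$ be the $j\times j$ matrix with $S_se_i=e_{i+1}$ for $i<j$ and $S_se_j=se_1$. Put $\Gamma_s=S_s+S_s'$.

A *district* has $h_0=jmw$ units, split into $j$ groups. Each group has $m$ clusters of $w$ units. Give each cluster an independent uniform sign. Let $V$ be the $h_0\times j$ matrix whose $i$th column holds these signs, divided by $\sqrt{mw}$, on group $i$, and zeros elsewhere. Then $V'V=I_j$. Put $K_s=V\Gamma_sV'$.

**Definition A2 (Loop norm).** For a $p$-linear form $\Lambda$ on $\mathbb V$, with $p\ge1$, let $|\Lambda|$ be the form with coefficients $|\Lambda(\mathsf b_{e_1},\dots,\mathsf b_{e_p})|$. Fill a nonempty set $\mathcal S$ of its slots with entrywise nonnegative $M_i\in\mathbb V$, and the other slots with $W$. Let $[\![\Lambda]\!]$ be the least $c$ such that every such value of $|\Lambda|$ is at most

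$$
c\,\langle W,M_i\rangle\ \text{ if }\mathcal S=\{i\},\qquad c\prod_{i\in\mathcal S}\|M_i\|\ \text{ if }|\mathcal S|\ge2 .
$$

This is a norm, invariant under permutations of the slots. A multilinear map $Q$ into $\mathbb V$ is identified with the form $\langle M_0,Q(M_1,\dots,M_p)\rangle$. An element $M\in\mathbb V$ is identified with $\langle M,\cdot\rangle$, so $[\![M]\!]=|M|_\infty$. The loop norm of a linear map bounds its operator norm for $\|\cdot\|$.

## Appendix B. Regularity Assumptions

**Assumption B1 (Distances).** There is at least one link, and each unit has at most $h$ links. For every link and every $\delta\in(0,1]$, at least $nh\delta/\log^2n$ links have length within $\delta$ of its length.

This says that the density of link lengths is bounded below on its support, up to a logarithm. Ties are allowed.

**Assumption B2 (Shocks).** The entries $x_{it}$ of $X_t$ and $\epsilon_{it}$ of $E_t$ are all mutually independent with mean zero. Moreover, ${\rm E}x_{it}^2=1$, ${\rm E}x_{it}^4\le\bar C$ and ${\rm E}\epsilon_{it}^2\le\bar C$.

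**Assumption B3 (Other parameters).** We have $1/2\le|\beta|\le2$ and $|\varphi|\le1/2$. The initial values and fixed effects are nonrandom, with $|y_{i0}|\le\bar C$, $|c_i|\le\bar C$ and $|\alpha_t|\le\bar Ch^{-1/2}$.

For bounded $h$, the last condition is the boundedness assumed by GQZ. For growing $h$ it is a real restriction, needed in Lemma C5. Since $\kappa\le1/10$, we have $\|A\|_{\rm rc}\le3/4$ and $\|B_1^{-1}\|_{\rm rc},\|B_3^{-1}\|_{\rm rc}\le10/9$. It follows that $0.4\le|\tau_1|\le2.1$ and $|\omega|\le1$.

## Appendix C. Lemmas and Theorems

### C.1 Key lemmas

Lemmas C1 and C2 serve the lower bound. Their constants may depend on $j$, and in Lemma C1 on $f$. The remaining lemmas serve the upper bound and use the assumptions of Theorem 4.2.

**Lemma C1.** *Let $f(x)=\sum_qf^{[q]}x^q$ be real analytic near zero, and let $\eta>0$ be small.*

*(i) Every diagonal entry of $f(\eta K_s)$ equals the nonrandom number*

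$$
\langle f\rangle_s=f(0)+h_0^{-1}{\rm tr}\{f(\eta\Gamma_s)-f(0)I_j\}.
$$

*The off-diagonal entries are $O(\eta/h_0)$ and depend only on the clusters of the two units. Within a cluster they equal $\langle f\rangle_s-f(0)$.*

*(ii) $\langle f\rangle_+-\langle f\rangle_-=h_0^{-1}\{4jf^{[j]}\eta^j+O(\eta^{j+1})\}$.*

*Proof.* Since $V'V=I_j$, we have $f(\eta K_s)=f(0)I+V\{f(\eta\Gamma_s)-f(0)I_j\}V'$. The matrix $f(\eta\Gamma_s)$ commutes with the signed cyclic permutation $S_s$, so its diagonal is constant. This gives (i).

Next, $\Gamma_s^q=\sum_i\binom qiS_s^{2i-q}$. We have ${\rm tr}\,S_s^r=0$ for $0<|r|<j$, and $S_s^{\pm j}=sI_j$. Hence ${\rm tr}\,\Gamma_+^q-{\rm tr}\,\Gamma_-^q$ is zero for $q<j$ and $4j$ for $q=j$, which gives (ii). ∎

Write $d_H^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance.

**Lemma C2.** *Draw $V$ once. Let $\mathbb P_s$ be the law of $(X_t,Y_t)_{t\le T}$, where*

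$$
Y_t=(I+\eta K_s)X_t+(I-\eta^2K_s^2)^{1/2}\varepsilon_t \tag{C1}
$$

*and the $X_t,\varepsilon_t$ are independent standard normal vectors, independent of $V$. If $\eta$ and $\lambda=T\eta^2/m$ are small enough, then $d_H^2(\mathbb P_+,\mathbb P_-)\le C\lambda^j$.*

*Proof.* Given $V$, the vectors $\{X_t\pm(Y_t-X_t)\}/\sqrt2$ are independent $N(0,I\pm\eta K_s)$. Let $\mathbb P_0$ be the law for $\eta=0$. Let $\mathcal L_{s,V}$ be the conditional likelihood ratio to $\mathbb P_0$, and let $\mathcal L_s$ be its average over $V$.

*Step 1: a product formula.* Take $q\le4j$ independent copies $V_1,\dots,V_q$ and signs $s_1,\dots,s_q$. Put

$$
\mathbf V=[V_1,\dots,V_q],\qquad \boldsymbol\Gamma={\rm diag}(\Gamma_{s_1},\dots,\Gamma_{s_q}),\qquad \Omega=\mathbf V'\mathbf V-I .
$$

The diagonal blocks of $\Omega$ vanish. Its other blocks are diagonal matrices whose entries, called overlaps, are averages of $m$ independent signs. There are boundedly many overlaps, so Hoeffding's and Hölder's inequalities give

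$$
{\rm E}\exp(cm\|\Omega\|^2)\le C. \tag{C2}
$$

Let $\mathbf N=(I+\eta\boldsymbol\Gamma)^{-1}-I$. For one vector with the plus sign, the product of the $q$ likelihood ratios has $\mathbb P_0$-mean

$$
\det(I+\eta\boldsymbol\Gamma)^{-1/2}\det\{I+\mathbf N(I+\Omega)\}^{-1/2}=\det(I-\eta\boldsymbol\Gamma\Omega)^{-1/2}.
$$

Here we used $(I+\mathbf N)^{-1}\mathbf N=-\eta\boldsymbol\Gamma$. Multiplying over both signs and all periods gives

$$
{\rm E}_0\prod_{i\le q}\mathcal L_{s_i,V_i}=\vartheta(\eta\Omega),\qquad \vartheta(\Omega)=\det\{I-(\boldsymbol\Gamma\Omega)^2\}^{-T/2}. \tag{C3}
$$

On a fixed complex ball $\|\Omega\|\le c_1$, the function $\vartheta$ is analytic in the overlaps, and $|\vartheta(\Omega)|\le\exp(CT\|\Omega\|^2)$.

*Step 2: using the order of vanishing.* Suppose $\Theta$ is analytic on this ball, is bounded by $C\exp(CT\|\Omega\|^2)$, and has no Taylor terms of degree below $2j$. Then, on the ball,

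$$
|\Theta(\Omega)|\le C(T\|\Omega\|^2)^j\exp(CT\|\Omega\|^2).
$$

This is immediate if $\|\Omega\|\ge c_1T^{-1/2}$. Otherwise apply the Schwarz lemma to $z\mapsto\Theta(z\Omega)$ on $|z|\le c_1T^{-1/2}/\|\Omega\|$. For small $\eta$, the random matrix $\eta\Omega$ lies in the ball. So for small $\lambda$, (C2) yields

$$
{\rm E}|\Theta(\eta\Omega)|\le C\lambda^j. \tag{C4}
$$

*Step 3: the two hypotheses.* Take $q=2$ and write $Z=V_1'V_2={\rm diag}(z_1,\dots,z_j)$. The $z_i$ are independent and symmetric. By (C3), ${\rm E}_0(\mathcal L_+-\mathcal L_-)^2={\rm E}\,\Theta_1(\eta Z)$, where

$$
\Theta_1(Z)=2^{-j}\sum_{\mathsf D}\sum_{s,s'}ss'\det\{I-(\mathsf DZ)\Gamma_s(\mathsf DZ)\Gamma_{s'}\}^{-T}
$$

and $\mathsf D$ ranges over diagonal sign matrices. The function $\Theta_1$ is even in each $z_i$.

Suppose $z_i=0$. Deleting vertex $i$ turns the ring into a path, and on a path any edge signs can be removed by changing vertex signs. So $Z\Gamma_-Z=(\mathsf D_0Z)\Gamma_+(\mathsf D_0Z)$ for some sign matrix $\mathsf D_0$. The terms with $s=+1$ and $s=-1$ then cancel in the sum over $\mathsf D$.

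Thus $\Theta_1$ is even in each variable and vanishes when any variable does. Every Taylor monomial is therefore divisible by $\prod_iz_i^2$, and (C4) gives

$$
{\rm E}_0(\mathcal L_+-\mathcal L_-)^2\le C\lambda^j .
$$

*Step 4: small likelihoods.* Take $q=4j$ and all $s_i=+1$. Then ${\rm E}_0(\mathcal L_+-1)^{4j}={\rm E}\,\Theta_2(\eta\Omega)$, where

$$
\Theta_2(\Omega)=\sum_{\mathcal S\subset\{1,\dots,4j\}}(-1)^{|\mathcal S|}\vartheta(\Omega_{\mathcal S}).
$$

Here $\Omega_{\mathcal S}$ keeps the copies in $\mathcal S$, and the empty set contributes one. If all overlaps involving copy $i$ vanish, the terms with and without $i$ cancel. Every Taylor monomial thus involves all $4j$ copies. Each overlap involves two copies, so the degree is at least $2j$. By (C4) and Markov's inequality, $\mathbb P_0(\mathcal L_+<1/2)\le C\lambda^j$.

Finally,

$$
(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-})^2\le2(\mathcal L_+-\mathcal L_-)^2+\mathbf 1\{\mathcal L_+<1/2\}.
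$$

On $\{\mathcal L_+<1/2\}$ this follows from $(\sqrt x-\sqrt y)^2\le|x-y|\le(x-y)^2+1$. Taking $\mathbb P_0$-expectations finishes the proof. ∎

**Lemma C3.** *(i) If $\Lambda''(\mathbf M,\mathbf M')=\sum_e\Lambda(\mathbf M,\mathsf b_e)\Lambda'(\mathsf b_e,\mathbf M')$ has at least one slot, then $[\![\Lambda'']\!]\le[\![\Lambda]\!][\![\Lambda']\!]$. In particular, the loop norm is submultiplicative under composition and under insertion of elements of $\mathbb V$.*

*(ii) $|\Lambda(M_1,\dots,M_p)|\le(2n/h)[\![\Lambda]\!]\prod_i|M_i|_\infty$, and $[\![n^{-1}\Lambda\otimes\Lambda']\!]\le2[\![\Lambda]\!][\![\Lambda']\!]$.*

*(iii) The identity and $P_l$ have loop norm at most one. So does the trace of a product of $p\ge2$ matrices, one taken from a specified channel of each argument.*

*Proof.* We may assume that all coefficients are nonnegative.

For (i), fill the slots as in Definition A2. Let $U,U'\in\mathbb V$ have coordinates $\Lambda(\mathbf M,\mathsf b_e)$ and $\Lambda'(\mathsf b_e,\mathbf M')$, so the value of $\Lambda''$ is $\langle U,U'\rangle$. Suppose $\mathcal S$ meets both groups of slots. Then $\|U\|^2=\Lambda(\mathbf M,U)\le[\![\Lambda]\!]\|U\|\prod\|M_i\|$, with the product over the first group's slots in $\mathcal S$. The same holds for $U'$, and Cauchy–Schwarz gives the bound. If $\mathcal S$ misses the second group, then $U'\le[\![\Lambda']\!]W$ entrywise. The value is then at most $[\![\Lambda']\!]\Lambda(\mathbf M,W)$, which has the required bound. The remaining case is symmetric.

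For (ii), note that $\Lambda(W,\dots,W)\le[\![\Lambda]\!]\|W\|^2\le(2n/h)[\![\Lambda]\!]$. This proves the first claim, and also the second when $\mathcal S$ misses one factor. If $\mathcal S$ meets both factors, each is at most $\sqrt{2n}$ times its loop norm times the product of its $\|M_i\|$.

For (iii), the identity and $P_l$ are nonnegative contractions that fix $W$. Every positive power of $W_0$ has entries at most $1/h$, which gives the one-slot bound for a trace. With two or more slots in $\mathcal S$, use $\|W_0\|_{\rm sp}\le1$, Cauchy–Schwarz and submultiplicativity of $\|\cdot\|$. ∎

**Lemma C4.** *Suppose $|\hat\tau_1|\le3$ and $|\hat\omega|\le2$. If the absolute constant $\kappa_0$ is small enough, then $\Phi-{\rm id}$ is $\frac12$-Lipschitz for $|\cdot|_\infty$ on $\{|H|_\infty\le\kappa\}$. Moreover, $[\![\tilde\Phi_1^{-1}]\!]\le2$, and $Q_q$ and both coordinates of $\tilde\Psi_q$ have loop norm at most $C^q$.*

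*Proof.* Expand (3) and (4) at zero. Call a product of copies of $G_1$ and $G_2$ a word. Each term of $\Phi$ is $\mathcal P(\text{word})$ times a product of normalized traces of words. Each term of $\Psi$ is the trace of a word times such a product. Since ${\rm tr}\,G_k=0$ and $\mathcal PI_n=0$, words under a trace have at least two letters, and words under $\mathcal P$ have at least one.

These series arise from convergent series by sums, products, and reciprocals of series with constant term one. The absolute coefficients of degree $q$ therefore sum to at most $C^q$. By Lemma C3, the degree-$q$ parts have loop norm at most $C_0^q$, with $C_0$ absolute. Symmetrization does not increase this norm. The constant term of $\Phi$ is zero, and its linear part is $(G_1,\ 2\hat\omega G_1+G_2-2\hat\omega G_1)=G$.

Choose $\kappa_0\le1/(4C_0)$ with $\sum_{q\ge2}qC_0^q\kappa_0^{q-1}\le1/2$. On the ball, the derivative of $\Phi-{\rm id}$ then has loop norm at most $1/2$. This gives the Lipschitz bound, and a Neumann series bounds the inverse. The $q$th Taylor coefficients at $\tilde G$ have norm at most $\sum_{p\ge q}\binom pqC_0^p\kappa^{p-q}\le(2C_0)^q$. ∎

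Let $t_b$ be the last period before stretch $b$, and let $\mathcal F_b$ be generated by the shocks up to $t_b$. Put $\mathcal E_b=\{\|Y_{t_b}\|\le N\}$. Since ${\rm E}\|Y_t\|^2\le Cn$, we have $\Pr(\bigcap_b\mathcal E_b)\to1$. The event $\mathcal E_0$ is certain for large $n$.

**Lemma C5.** *Let $M$ be $I_n$ or a symmetric matrix supported on links. For large $n$, on $\mathcal E_b$,*

$$
{\rm E}\big[\langle M,\hat\Pi_k^{(b)}-\Pi_k\rangle^2\mid\mathcal F_b\big]\le C\|M\|^2/T .
$$

*In particular, $\hat\tau-\tau=O_p(N^{-1/2})$.*

*Proof.* Write $Y_{t+k-1}-Y_{t-1}=\Pi_kX_t+\xi_t$, where $\xi_t$ does not involve $X_t$. The inner product is the average over $\mathcal T_b$ of

$$
X_t'M\Pi_kX_t-{\rm tr}(M\Pi_k)+X_t'M\xi_t .
$$

This term depends on shocks up to $t+1$ and has mean zero given those up to $t-1$. The terms are therefore conditionally uncorrelated. Each has conditional second moment at most $C\|M\|^2+2{\rm E}[\|M\xi_t\|^2\mid\mathcal F_b]$.

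Solve (2) forward from $t_b$. Since $\|A\|_{\rm rc}\le3/4$, the conditional covariance of $\xi_t$ has bounded spectral norm. In the conditional mean, $Y_{t_b}$ and the differenced individual effects contribute entries of size $O(N(3/4)^{cT})$. The time effects contribute entries of size $O(h^{-1/2})$. So the conditional mean $\mu_t$ has entries $O(h^{-1/2})$. Each row of $M$ has at most $h$ nonzero entries, and Cauchy–Schwarz gives $\|M\mu_t\|^2\le C\|M\|^2$. Finally, $|\mathcal T_b|\ge cT$. ∎

Put $r=\tilde\Phi_1^{-1}\{\mathcal M\Pi-\Phi(G)\}$. This is the error caused by using $\hat\tau$ in place of $\tau$.

**Lemma C6.** *There is an event $\mathcal E^*\in\mathcal F_1$ with probability tending to one on which Step 1 of Algorithm 1 does not return zero, $|r|_\infty\le C\|\hat\tau-\tau\|$, and*

$$
|\Delta|_\infty+|R_0|_\infty+|r|_\infty\le C2^{-\varsigma l_0}.
$$

*Proof.* Let $Z\in\mathbb V$ have components $\mathcal P(\hat\Pi_k^{(0)}-\Pi_k)$. By Lemma C5,

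$$
{\rm E}|P_{l_0}Z|_\infty^2\le\frac{h^2}{n_{l_0}}\sum_{\phi\in\mathcal B_{l_0}}{\rm E}\langle\phi,Z\rangle^2\le\frac{C4^{l_0}\log^2n}{T}=o(4^{-l_0}).
$$

Let $\mathcal E^*$ be the event that $|P_{l_0}Z|_\infty$ and $\|\hat\tau-\tau\|$ are both at most $2^{-l_0}$. Its probability tends to one, and on it the conditions in Step 1 hold for large $n$.

Since $\Phi_\tau(G)=\mathcal M_\tau\Pi$, formula (4) gives $|\mathcal M\Pi-\Phi(G)|_\infty\le C\|\hat\tau-\tau\|$. This bounds $r$. It also shows that the objective in (6) is at most $C2^{-l_0}$ at $H=G$. Hence $|P_{l_0}\{\Phi(G)-\Phi(\tilde G)\}|_\infty\le C2^{-l_0}$. By Lemma C4 and (A1),

$$
|\Delta|_\infty\le|P_{l_0}\Delta|_\infty+C2^{-\varsigma l_0}\le\tfrac12|\Delta|_\infty+C2^{-\varsigma l_0}.
$$

Finally, $|R_0|_\infty\le3|\Delta|_\infty$. ∎

**Lemma C7.** *On $\mathcal E^*$, for large $n$:*

*(i) Each coordinate of $\mathcal Q(R)$ is a sum of at most $L^C$ monomials $\Lambda(P_{k_1}R,\dots,P_{k_p}R)$ with $[\![\Lambda]\!]\le C$, $k_i\ge l_0$ and $\sum_ik_i\le L$. Only one monomial has $p=1$.*

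*(ii) $\|\mathcal Q(R_0)-\Psi(G)+\Psi(\tilde G)\|\le(n/h)L^C2^{-\varsigma L}$.*

*Proof.* (i) By induction in (8), every monomial of $H_l$, and hence of $D_l$, has total level at most $l$. It therefore has at most $J$ arguments and is a composition of boundedly many maps $P_k$ and $Q_q$. Lemmas C3 and C4 bound its loop norm. The inputs to $H_l$ have level at most $l-l_0$, so the recursion has depth at most $J$ and produces at most $L^C$ monomials. The only linear monomial in (9) is $\tilde\Psi_1(P_LR)$.

(ii) Take $R=R_0$. We prove by induction on $i\le J+1$ that

$$
|H_l-\Delta|_\infty\le L^{C_i}2^{-\varsigma l}\qquad\text{for }l_0-1\le l<il_0,\ l\le L. \tag{C5}
$$

The case $i=1$ is Lemma C6. Let $il_0\le l<(i+1)l_0$ and put $k=\max\{l-l_0,\ l_0-1\}$, so that $k<il_0$. Write

$$
\Delta=D_{l_0}+\dots+D_k+D^*,\qquad D^*=\Delta-H_k,
$$

and assign level $k+1$ to $D^*$. By the induction hypothesis, a piece of level $u$ has $|\cdot|_\infty$-norm at most $3L^{C_i}2^{-\varsigma u}$.

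For $2\le q\le i$, expand $Q_q(\Delta,\dots,\Delta)$ in these pieces. Any tuple containing $D^*$ has total level above $l$. So the tuples of total level at most $l$ are exactly those in (8). There are at most $L^q$ other tuples, and each contributes at most $C(3L^{C_i})^q2^{-\varsigma l}$.

The terms with $q>i$ do not occur in (8). In (7) they sum to at most $\sum_{q>i}(C2^{-\varsigma l_0})^q\le C2^{-\varsigma l}$. Thus $|H_l-P_l\Delta|_\infty\le L^C2^{-\varsigma l}$, and (A1) completes the induction.

Now compare (9) with the Taylor series of $\Psi(\tilde G+\Delta)$. Use (C5) for the linear term, and the same expansion with $l=L$ for the others. Lemma C3(ii) supplies the factor $n/h$. ∎

On $\mathcal E^*$, define $Z_b=\mathbf 1_{\mathcal E_b}\tilde\Phi_1^{-1}\mathcal M(\hat\Pi^{(b)}-\Pi)$ for $b\ge1$. Then $\hat R_b=R_0+r+Z_b$ on $\mathcal E_b$. By Lemmas C4 and C5, every $\mathcal F_b$-measurable $M\in\mathbb V$ satisfies

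$$
{\rm E}[\langle M,Z_b\rangle^2\mid\mathcal F_b]\le C\|M\|^2/T. \tag{C6}
$$

**Lemma C8.** *Let $\Lambda$ be an $\mathcal F_1$-measurable $u$-linear form with $[\![\Lambda]\!]\le1$, and let $1\le b_1<\dots<b_u\le J$. Put $\zeta=n^{-1}\Lambda(P_{k_1}Z_{b_1},\dots,P_{k_u}Z_{b_u})$. On $\mathcal E^*$,*

$$
{\rm E}[\zeta^2\mid\mathcal F_1]\le\frac{C}{Nh}\ \text{ if }u=1,\qquad
{\rm E}[\zeta^2\mid\mathcal F_1]\le C\rho_{2u}^2\prod_{i\le u}n_{k_i}^{-1/2}\ \text{ if }u\ge2 .
$$

*Proof.* If $u=1$, then $\Lambda=\langle M,\cdot\rangle$ with $\|M\|^2\le\|W\|^2\le2n/h$, and (C6) applies.

If $u\ge2$, apply (C6) successively to $Z_{b_u},\dots,Z_{b_1}$. This gives

$$
{\rm E}[\zeta^2\mid\mathcal F_1]\le\frac{C}{n^2T^u}\sum_{\phi_1\in\mathcal B_{k_1},\dots,\phi_u\in\mathcal B_{k_u}}\Lambda(\phi_1,\dots,\phi_u)^2 .
$$

Each $\phi_i$ is nonnegative with norm one, so $|\Lambda|(\phi_1,\dots,\phi_u)\le1$. The sum is therefore at most $|\Lambda|(\sum\phi_1,\dots,\sum\phi_u)$. Entrywise, $\sum_{\phi\in\mathcal B_k}\phi\le hn_k^{-1/2}W$. By Lemma C3(ii), the sum is at most $(2n/h)\prod_ihn_{k_i}^{-1/2}$. It remains to note that $\rho_{2u}^2=(nh)^{-1}(h/T)^u$. ∎

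### C.2 Proof of Theorems

*Proof of Theorem 4.1.* Set $g_2=0$ and $\varphi=0$, so that $A=0$. Let the fixed effects and $Y_0$ be zero, and let the regressors be standard normal.

We use the standard testing bound (Tsybakov, 2009, Chapter 2). Suppose two mixtures of models have slopes $\beta_+$ and $\beta_-$ and total variation distance at most $1/2$. Then every estimator errs by at least $|\beta_+-\beta_-|/2$ with probability at least $1/4$ under some model. We also use that total variation is at most $d_H$, and that $d_H^2$ is subadditive over products and bounded by the Kullback–Leibler divergence.

If $\rho_N\le N^{-1/2}$, form $\lfloor n/(h+1)\rfloor$ sets of $h+1$ units. Use distance $1$ within a set and $3/2$ otherwise, which satisfies Assumption B1 for large $n$. Take $g_1=g_3=0$, standard normal errors, and $\beta\in\{1,\ 1+N^{-1/2}/2\}$. The divergence is $1/8$, which proves the claim in this case.

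Now let $\rho_N>N^{-1/2}$, and let $j$ attain the maximum in (1). From $\rho_{2j}>N^{-1/2}$ we get $h>T$. From $\rho_{1j}>N^{-1/2}$ we get $T^{2j\varsigma/(4\varsigma+1)}<N^{1/2}$, so $j$ is bounded by Assumption 1.

*Step 1: sizes.* Put $\eta_*=(h\rho_N)^{1/j}$ and $m_*=T\eta_*^2\nu^{1/j}$. The inequalities $\rho_N\ge N^{-1/2}$, $\rho_N\le\rho_{2j}$ and $\rho_N\le\rho_{1j}$ give, respectively,

$$
m_*\ge1,\qquad m_*\le h,\qquad \eta_*(\nu m_*^2)^\varsigma\le1. \tag{C7}
$$

Take $m=\lceil m_*/(2j)\rceil$, $w=\lfloor h/(jm)\rfloor$ and $\eta=\epsilon\eta_*$, where $\epsilon>0$ is a small constant. For large $n$ we have $m\le m_*$, $w\ge1$ and $h/2\le h_0=jmw\le h$. Also

$$
\eta\le\epsilon,\qquad \lambda=T\eta^2/m\le2j\epsilon^2\nu^{-1/j}. \tag{C8}
$$

Form $\nu_0=\lfloor n/h_0\rfloor\le2\nu$ districts as in Definition A1. The remaining units, fewer than $h$, are isolated.

*Step 2: distances.* Put units of the same cluster at distance $3/4$. There are $k_0=\nu_0\binom{jm}2$ pairs of distinct clusters that share a district. Give these pairs the distinct distances $3/4+i/(4k_0)$, for $i=1,\dots,k_0$. Put all other pairs of units at distance $3/2$. This is a metric, and each unit has fewer than $h$ links.

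At least $w^2k_0\delta/2$ links lie within $\delta$ of any link length. Since $w^2k_0\ge\nu_0h_0^2/4\ge nh/16$, Assumption B1 holds for large $n$.

*Step 3: parameters.* Let $f_1(x)=(1+x)^{-1}$ and $f_3(x)=\{(1+x)/(1-x)\}^{1/2}$. Under hypothesis $s$, draw $V$ independently in each district. In that district set, for $k=1,3$,

$$
B_k=\theta_{ks}f_k(\eta K_s),\qquad
\theta_{ks}=\begin{cases}1/\langle f_k\rangle_s&\text{for the SAR},\\ \exp(-\langle\log f_k\rangle_s)&\text{for the MESS}.\end{cases}
$$

By Lemma C1(i), the matrix $I-B_k$ for the SAR, or $\log B_k$ for the MESS, has zero diagonal. Its other entries are $O(\eta/h)$, and they are equal on links of equal length. They define $g_k$ at the link lengths, with $|g_k|\le C\eta$.

Interpolate $g_k$ linearly between link lengths, and extend it as a constant to the left. The lengths are $1/(4k_0)$ apart and $k_0\le j^2\nu m_*^2$. By (C7), the Hölder constant is at most $C\eta k_0^\varsigma\le C\epsilon$. Assumption 2 therefore holds for every draw when $\epsilon$ is small.

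Set $\beta_s=\theta_{1s}$, and let the errors be $N(0,\sigma_s^2)$ with $\sigma_s=\theta_{1s}\theta_{3s}$. These numbers are nonrandom and equal $1+O(\eta/h)$, so Assumptions B2 and B3 hold. In each district,

$$
\beta_sB_1^{-1}=I+\eta K_s,\qquad \sigma_sB_1^{-1}B_3^{-1}=(I-\eta^2K_s^2)^{1/2}.
$$

Thus each district follows (C1).

*Step 4: testing.* The $j$th Taylor coefficients of $f_1$ and $\log f_1$ are $(-1)^j$ and $(-1)^j/j$. For small $\epsilon$, Lemma C1(ii) gives

$$
|\beta_+-\beta_-|\ge c\eta^j/h=c\epsilon^j\rho_N .
$$

The isolated units contribute a divergence of at most $ChT(\eta/h)^2\le C\lambda$. By Lemma C2 and (C8), the two laws of the whole sample satisfy

$$
d_H^2\le C\nu_0\lambda^j+C\lambda\le C\epsilon^2 .
$$

Choosing $\epsilon$ so that this is at most $1/4$ completes the proof. ∎

**Remark C1 (Euclidean distances).** The lower bound also holds for points on a line, although we do not claim the density condition of Assumption B1 for them. Use the following variant of the Erdős–Turán construction of Sidon sets. Put $\mu=jm$ and take a prime $q\in(2\mu\nu_0,4\mu\nu_0]$. Place cluster $x\in\{1,\dots,\mu\}$ of district $i\in\{0,\dots,\nu_0-1\}$ at $3i+z_{ix}/(2q\mu)$, where

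$$
z_{ix}=2qx+\{(x^2+2\mu ix)\bmod q\}.
$$

For $x>y$, the size of $z_{ix}-z_{iy}$ determines $x-y$. Its residue modulo $q$ then determines $x+y+2\mu i$, and hence $(i,x,y)$. So distinct cluster pairs have link lengths separated from each other, and from zero, by at least $1/(2q\mu)\ge c/k_0$. Steps 3 and 4 need nothing more. In the case $\rho_N\le N^{-1/2}$, place each set of $h+1$ units at a single point.

*Proof of Theorem 4.2.* Work on $\mathcal E^*\cap\bigcap_b\mathcal E_b$, whose probability tends to one. The error $(\hat\beta,\hat\varphi)-(\beta,\varphi)$ is the sum of

$$
\begin{aligned}
e_1&=(\hat\tau_1,\hat\omega)+n^{-1}\Psi(G)-(\beta,\varphi),&
e_2&=n^{-1}\{\mathcal Q(R_0)-\Psi(G)+\Psi(\tilde G)\},\\
e_3&=n^{-1}\{\mathcal Q(R_0+r)-\mathcal Q(R_0)\},&
e_4&=n^{-1}\{\hat{\mathcal Q}-\mathcal Q(R_0+r)\}.
\end{aligned}
$$

By (3) and Lemma C5, $\|e_1\|\le C\|\hat\tau-\tau\|=O_p(N^{-1/2})$. By Lemma C7(ii) and (A2), $\|e_2\|\le L^C\rho_N$. By Lemmas C3(ii), C6 and C7(i),

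$$
\|e_3\|\le Ch^{-1}|r|_\infty(1+L^C2^{-\varsigma l_0})=O_p(N^{-1/2}),
$$

since $L^C2^{-\varsigma l_0}\to0$.

For $e_4$, substitute $\hat R_b=(R_0+r)+Z_b$ and expand each monomial. Absorb the factors $P_k(R_0+r)$ into the form, using Lemma C3(i). By Lemma C8, the terms with one noise factor have total conditional root mean square at most

$$
C(Nh)^{-1/2}(1+L^C2^{-\varsigma l_0})\le CN^{-1/2}.
$$

There are at most $L^C$ terms with $u\ge2$ noise factors. In each, the levels of the noise factors sum to at most $L$. So

$$
\prod_in_{k_i}\ge\max\{1,\ (nh)^u2^{-L}\log^{-2u}n\}.
$$

We also have $\rho_{2u}(nh)^{-u/4}=h^{-1}(\nu^{u+2}T^{2u})^{-1/4}$. Lemma C8 therefore bounds the conditional root mean square of such a term by $L^C$ times

$$
\min\Big\{\rho_{2u},\ \frac1h\Big(\frac{2^L}{\nu^{u+2}T^{2u}}\Big)^{1/4}\Big\}. \tag{C9}
$$

By (1), either $\rho_{2u}\le\rho_N$ or $\rho_{1u}\le\rho_N$. In the second case, (A2) gives $\nu^{u+2}T^{2u}\ge c\,2^{(4\varsigma+1)L}$. The second entry of (C9) is then at most $C2^{-\varsigma L}/h\le C\rho_N$. So (C9) is $O(\rho_N)$ in both cases, and

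$$
e_4=O_p(N^{-1/2}+L^C\rho_N).
$$

All constants are uniform over the class, $L\le C\log N$, and $\hat\gamma-\gamma=\hat\varphi-\varphi$. ∎

*Proof of Theorem 4.3.* Direct calculation gives

$$
\sqrt N\rho_{12}=\big(N^{1/2-2\varsigma}/h\big)^{1/(4\varsigma+1)},\qquad \sqrt N\rho_{22}=(h/T)^{1/2}.
$$

(i) Both quantities diverge, so $\sqrt N\rho_N\to\infty$. Apply Theorem 4.1.

(ii) We always have $\rho_N\le\rho_{12}$, and $\rho_N\le\rho_{22}$ when $h\le T$. Apply Theorem 4.2.

(iii) If $\varsigma>(1-a)/(4+4a)$, then $N^{1/2-2\varsigma}/T$ tends to zero polynomially, and (ii) covers every $h$. If $\varsigma<(1-a)/(4+4a)$, the ratio diverges, and (i) applies to $h=\lceil(TN^{1/2-2\varsigma})^{1/2}\rceil$.

(iv) Choose $0<a<b<(1+a)/2$ such that

$$
j-2<\frac{1+a-2b}{b-a}<j-1 .
$$

Write $\rho_{21}=N^{-1/2}$. Then $\rho_{2,j-1}\ll1/h\ll\rho_{2j}$, with polynomial gaps. For all small enough $\varsigma>0$, it follows that $\rho_{2,j-1}\ll\rho_{1j}\ll\rho_{2j}$. Since $\rho_{2i}$ increases and $\rho_{1i}$ strictly decreases in $i$, the unique maximizer in (1) is $j$. Moreover, $\rho_N=\rho_{1j}\gg N^{-1/2}$. These are strict inequalities between exponents, so they hold on an open set. ∎
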